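\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\wealth}{\mathrm{Wealth}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{Coin-Betting Reductions for Minimax Stochastic Convex Optimization\\ in Every Banach Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of stochastic convex optimization for every norm and every bounded convex domain. Within a factor of $12$, it equals the Rademacher complexity of the corresponding \emph{linear} problem. Earlier general upper bounds either paid for the dimension or required the problem to be learnable online. It follows that convex Lipschitz losses can be learned on the ball of a Banach space exactly when the space has nontrivial type, including spaces in which every online algorithm has linear regret. The proof is a reduction from convex learning to betting on scalar coins, and the learner is bagged empirical risk minimization. The same reduction gives parameter-free bounds, optimistic rates without logarithmic factors, and a characterization of learnability for vector-valued prediction.
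\end{abstract}

\section{Stochastic Convex Optimization in Arbitrary Geometries}\label{sec:intro}

In stochastic convex optimization, a learner is handed $n$ convex functions $\ell_1,\dots,\ell_n:W\to\R$, drawn independently from an unknown distribution. It returns a point $\hat w$ of the convex set $W$ and is judged by its \emph{excess risk}
\[
F(\hat w)-\inf_{u\in W}F(u),\qquad\text{where } F(w)=\E\,\ell(w)~.
\]
The losses are restricted through a set $G=-G$ of linear functionals. We call $\ell$ a \emph{$G$-loss} if it has a subgradient in $G$ at every point of $W$. When $G$ is the unit ball of a dual norm, these are the convex $1$-Lipschitz functions. Let $\Risk_n(W,G)$ be the minimax expected excess risk over all distributions of $G$-losses. How does it depend on the geometry $(W,G)$?

For linear losses, the answer is given by the Rademacher complexity
\[
r_n=\frac1n\sup_{g_1,\dots,g_n\in G}\Rad(g_1,\dots,g_n),\qquad
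\Rad(g_1,\dots,g_n)=\E\sup_{w\in W}\Big\langle\sum_{i=1}^n\sigma_ig_i,\,w\Big\rangle,
\]
where the $\sigma_i$ are independent uniform signs. In online learning this would settle the matter, because a convex loss can be replaced by its linearization at the point played. The standard statistical tools offer no such step. Uniform convergence fails for convex losses even on the Euclidean ball, and empirical risk minimization (ERM) can need a sample size linear in the dimension \cite{ssss,feldman}, whichever minimizer is chosen \cite{burla}.

Two general upper bounds are known. The first runs mirror descent and averages its iterates. This yields essentially the \emph{online} rate, which is governed by martingale type \cite{st10,sst11}. Sridharan \cite{thesis} showed that it nearly matches the linear lower bound under extra geometric hypotheses, satisfied by the $\ell_p$ and Schatten norms, and left the general case open. The second bound, due to Carmon, Livni and Yehudayoff \cite{cly}, shows that ERM in dimension $d$ needs $\tilde O(d/\epsilon)$ samples on top of those dictated by $r_n$. Both can be vacuous when $r_n=O(1/\sqrt n)$. To our knowledge, it was not even known in which Banach spaces the unit ball is learnable: nontrivial type is necessary, superreflexivity is sufficient, and the two differ \cite{james78}.

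We close this gap. For every geometry and every $n$,
\[
\tfrac16\,r_n\ \le\ \Risk_n(W,G)\ \le\ 2\,r_n~.
\]

Our approach resembles the black-box method of Cutkosky and Orabona \cite{co18}. They obtain learners in a Banach space from a gambler who bets on scalar coins, by converting wealth into regret and by treating the direction and the magnitude of the competitor separately. Their direction learner faces an adversary who chooses gradients adaptively, so it exists only in superreflexive spaces. We show that for statistical learning it is enough to win a much easier game, in which \emph{the gradients are announced beforehand and only their signs are hidden} (Section~\ref{sec:bet}). This gives the minimax rate (Section~\ref{sec:minimax}). Their magnitude--direction reduction can be run inside the easier game, where it produces parameter-free learners for all norms (Section~\ref{sec:free}).

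We then give three further applications. Section~\ref{sec:smooth} removes the logarithmic factors from the optimistic rates of \cite{sst10} for convex losses. Section~\ref{sec:prob} covers high probability and the random-order online model. Section~\ref{sec:vector} reduces prediction with values in a Banach space to scalar prediction. All of our results concern sample complexity, so the learner has full access to the sampled functions.

\textbf{Notation.} We write $B^\star$ and $\|\cdot\|_\star$ for the dual of a real Banach space $B$ and its norm. For $\psi:W\to\R$ we set $\psi^\star(\theta)=\sup_{w\in W}\langle\theta,w\rangle-\psi(w)$. Except in Sections~\ref{sec:bet} and~\ref{sec:free} we assume $r_1<\infty$. We take all risks to be finite and all maps to be measurable. Measurability is automatic for discrete distributions, and our lower bounds use only finitely supported ones.

\section{Coin Betting to Convex Learning via Bagging}\label{sec:bet}

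In this section we show that \emph{any guarantee attainable for linear losses is attainable for convex losses, up to a factor of $2$}. We work with a deterministic notion of performance. A learner $\A$ maps a list of losses to a point of $W$. Given $\ell_1,\dots,\ell_m$, let $w_i$ be its output when $\ell_i$ is withheld. The \emph{leave-one-out regret} is
\[
R_m(u)=\sum_{i=1}^m\big(\ell_i(w_i)-\ell_i(u)\big)~.
\]
If $m=n+1$ and the losses are i.i.d., then $w_i$ is independent of $\ell_i$. Hence the output $\hat w$ on $n$ samples satisfies
\begin{equation}\label{eq:loo}
\E F(\hat w)-F(u)=\frac{\E R_{n+1}(u)}{n+1}~.
\end{equation}

The betting game is as follows. A gambler is shown $g_1,\dots,g_m\in G$. In round $t$ she stakes a real number $b_t$, which may depend on $\sigma_1,\dots,\sigma_{t-1}$, and then sees the coin $\sigma_t\in\{\pm1\}$. She starts from zero and ends with $\wealth_m=\sum_t b_t\sigma_t$. We call $\psi:W\to\R$ \emph{affordable} if, for every $g_1,\dots,g_m\in G$, some strategy ensures
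\begin{equation}\label{eq:afford}
\wealth_m\ge\psi^\star\Big(\sum_{t=1}^m\sigma_tg_t\Big)\qquad\text{for all }\sigma\in\{\pm1\}^m~.
\end{equation}
This is the form of wealth bound that is dual to a regret bound $\psi$ in \cite{mo14,op16,co18}. For scalar coins, the attainable payoffs are described by an observation that goes back to Cover \cite{cover}.

\begin{lemma}\label{lem:cover}
For every $\Phi:\{\pm1\}^m\to\R$ there is a strategy with $\wealth_m=\Phi(\sigma)-\E\Phi$. If flipping one coin changes $\Phi$ by at most $2$, its stakes lie in $[-1,1]$. In particular, $\psi$ is affordable if and only if $\E\,\psi^\star(\sum_t\sigma_tg_t)\le0$ for all $g_1,\dots,g_m\in G$.
\end{lemma}
\begin{proof}
Let $M_t=\E[\Phi\mid\sigma_1,\dots,\sigma_t]$, and let $b_t$ be half the difference between the values of $M_t$ at $\sigma_t=1$ and at $\sigma_t=-1$. Then $M_t-M_{t-1}=b_t\sigma_t$, which gives the first two claims. The third follows because every strategy has $\E\,\wealth_m=0$ under fair coins.
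\end{proof}

It remains to find the coins in a statistical problem. We let the learner toss them, one per sample, to decide which samples are used. Averaging over the tosses gives Algorithm~\ref{alg:bag}, a form of Breiman's bagging \cite{breiman}. Ties are broken by any fixed rule that depends only on the multiset of losses being minimized.\footnote{If each $x_S$ is only a minimizer up to an additive $\eta$, the bound of Theorem~\ref{thm:master} increases by $2\eta$, with the same proof. We state our bounds for $\eta=0$. When minima are not attained, they hold up to an arbitrarily small error.} When $\psi$ is constant we call the algorithm \emph{bagged ERM}.

\begin{algorithm}[h]
\caption{Bagging with a Penalty}\label{alg:bag}
\begin{algorithmic}[1]
\REQUIRE Losses $\ell_1,\dots,\ell_n$, penalty $\psi:W\to\R$
\FOR{each subset $S\subseteq\{1,\dots,n\}$}
\STATE Set $x_S\in\argmin_{w\in W}\ \psi(w)+\sum_{i\in S}\ell_i(w)$
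\ENDFOR
\RETURN $\hat w=2^{-n}\sum_S x_S$
\end{algorithmic}
\end{algorithm}

The individual points $x_S$ may overfit badly. However, we will linearize each loss at an \emph{average} over the coins. The resulting subgradients do not depend on the coins, which is why the gambler may know them in advance.

\begin{theorem}\label{thm:master}
Let $\ell_1,\dots,\ell_m$ be convex, let $w_1,\dots,w_m$ be the leave-one-out outputs of Algorithm~\ref{alg:bag}, and let $g_i$ be any subgradient of $\ell_i$ at $w_i$. Then, for all $u\in W$,
\[
R_m(u)\le2\psi(u)+2\,\E\,\psi^\star\Big(\sum_{i=1}^m\sigma_ig_i\Big)~.
\]
In particular, bagged ERM satisfies $R_m(u)\le2\,\Rad(g_1,\dots,g_m)$.
\end{theorem}
\begin{proof}
The losses are fixed, and all expectations are over $\sigma\in\{\pm1\}^m$. Put $S=\{i:\sigma_i=1\}$. Given $\sigma_i=-1$, the set $S$ is a uniform subset of the other indices. Therefore $w_i=\E[(1-\sigma_i)x_S]$, and
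\begin{equation}\label{eq:influence}
\E\big[(1+\sigma_i)(w_i-x_S)\big]=w_i-\E\big[(1+\sigma_i)x_S\big]=-2\,\E[\sigma_ix_S]~.
\end{equation}
For every $\sigma$, the subgradient inequality gives $\ell_i(w_i)\le\ell_i(x_S)+\langle g_i,w_i-x_S\rangle$. Multiply it by $1+\sigma_i$, which is nonnegative and has mean $1$. Take expectations, use \eqref{eq:influence}, and sum over $i$:
\[
\sum_{i=1}^m\ell_i(w_i)\le2\,\E\sum_{i\in S}\ell_i(x_S)+2\,\E\Big\langle-\sum_{i=1}^m\sigma_ig_i,\ x_S\Big\rangle~.
\]
By the choice of $x_S$, we have $\sum_{i\in S}\ell_i(x_S)\le\sum_{i\in S}\ell_i(u)+\psi(u)-\psi(x_S)$. Also $2\,\E\sum_{i\in S}\ell_i(u)=\sum_{i=1}^m\ell_i(u)$. Hence
\[
R_m(u)\le2\psi(u)+2\,\E\Big[\Big\langle-\sum_{i=1}^m\sigma_ig_i,\ x_S\Big\rangle-\psi(x_S)\Big]\le2\psi(u)+2\,\E\,\psi^\star\Big(-\sum_{i=1}^m\sigma_ig_i\Big)~.
\]
Finally, $-\sigma$ has the same law as $\sigma$. The last claim is the case $\psi=0$.
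\end{proof}

\begin{theorem}\label{thm:reduction}
Fix $m$ and $\psi:W\to\R$.
\begin{enumerate}
\item If some learner guarantees $R_m(u)\le\psi(u)$ for all $u\in W$ and all linear losses from $G$, then $\psi$ is affordable.
\item If $\psi$ is affordable, then Algorithm~\ref{alg:bag} guarantees $R_m(u)\le2\psi(u)$ for all $u\in W$ and all $G$-losses.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, run the learner on $\ell_i=-\sigma_ig_i$. Taking the supremum over $u$ in its guarantee gives $\psi^\star(\sum_i\sigma_ig_i)\le\sum_i\sigma_i\langle g_i,w_i\rangle$. The right side has mean zero, since $w_i$ does not depend on $\sigma_i$, so Lemma~\ref{lem:cover} applies. The second claim follows from Theorem~\ref{thm:master} and Lemma~\ref{lem:cover}.
\end{proof}

The closest earlier argument is that of Soloff, Barber and Willett \cite{sbw1,sbw2}. They express the effect of deleting a sample as a correlation with its coin, as in \eqref{eq:influence}, and deduce that bagging stabilizes any algorithm with bounded outputs in a Hilbert space. A similar identity for vector-valued functions on the cube is central to \cite{ivv}. What Theorem~\ref{thm:master} adds is to pair these correlations with fixed subgradients and to compare with the in-bag loss. This requires no inner product and loses nothing to subsampling bias. Bagging is also known to be optimal for realizable binary classification \cite{larsen}.

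\section{From Linear to Convex Minimax Rates}\label{sec:minimax}

We need some elementary facts about $r_n$, proved in Appendix~\ref{app:rad}. Let $\kappa(k)=\E|\sigma_1+\dots+\sigma_k|$. Then $\kappa(3)=3/2$, and $\kappa(k)\ge\sqrt{k/2}$ by Khintchine's inequality \cite{szarek}.

\begin{lemma}\label{lem:rad}
The sequence $nr_n$ is nondecreasing and $r_n$ is nonincreasing. Moreover, let $k_1,\dots,k_m\ge0$ be integers with sum at most $N$, let $0\le c_i\le\kappa(k_i)$, and let $g_i\in G$. Then $\Rad(c_1g_1,\dots,c_mg_m)\le Nr_N$.
\end{lemma}

\begin{theorem}\label{thm:minimax}
For every $(W,G)$ and every $n\ge1$, we have $r_n/6\le\Risk_n(W,G)\le2r_n$. The upper bound is attained by bagged ERM. The lower bound holds already for linear losses.
\end{theorem}
\begin{proof}
By \eqref{eq:loo} and Theorem~\ref{thm:master}, bagged ERM has expected excess risk at most $2r_{n+1}\le2r_n$.

The lower bound is a standard hidden-sign argument. Let $m=3n$, fix $g_1,\dots,g_m\in G$, and draw $\sigma$ uniformly. Each sample is the loss $-\sigma_ig_i$ for a uniform index $i$. Averaging over $\sigma$,
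\[
\E\inf_{u}F(u)=-\frac1m\Rad(g_1,\dots,g_m)~.
\]
Let $I$ be the set of sampled indices. It is independent of $\sigma$ and has at most $n$ elements. Given $I$, the output $\hat w$ of any learner is independent of the signs outside $I$. So
\[
\E F(\hat w)=-\frac1m\,\E\sum_{i\in I}\sigma_i\langle g_i,\hat w\rangle\ge-\frac{nr_n}{m}~.
\]
Taking the supremum over the $g_i$ gives $\Risk_n\ge(3nr_{3n}-nr_n)/(3n)$. Lemma~\ref{lem:rad}, applied to $n$ vectors with $k_i=3$, gives $3nr_{3n}\ge\frac32nr_n$, and the claim follows.
\end{proof}

Here is a concrete problem that the earlier bounds do not reach. Let $W$ be the set of nondecreasing vectors in $[0,1]^d$, such as distribution functions on $d$ points. Let the losses be convex and $1$-Lipschitz in $\|\cdot\|_\infty$, so that $G$ is the $\ell_1$ ball. Since $\Rad$ is convex and even in each argument, it is maximized at coordinate functionals. The supremum over $W$ is attained at a $0/1$ threshold vector, so it is at most the maximum of an $n$-step random walk. Doob's inequality gives $r_n\le2/\sqrt n$, and therefore
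\[
\Risk_n\le4/\sqrt n\qquad\text{for every }d~.
\]
In contrast, every online algorithm has regret at least $n/2$ once $d\ge2^n$. The adversary starts with $2^n$ thresholds. In round $t$ it picks a coordinate $j$ at which exactly half of the surviving thresholds equal $1$, plays the loss $w\mapsto\sigma_tw(j)$, and keeps the half with the smaller loss. The algorithm's expected loss is $0$, and that of the last survivor is $-n/2$.

We can now answer the qualitative question. A Banach space has \emph{type $p$} with constant $T_p$ if $\E\|\sum_i\sigma_ix_i\|\le T_p(\sum_i\|x_i\|^p)^{1/p}$ for all finite families $(x_i)$. The type is \emph{nontrivial} if $p>1$. We write $r_n(B)$ and $\Risk_n(B)$ when $W$ and $G$ are the unit balls of $B$ and $B^\star$.

\begin{corollary}\label{cor:type}
We have $\Risk_n(B)\to0$ if and only if $B$ has nontrivial type. If $B^\star$ has type $p$, then $\Risk_n(B)\le2T_p\,n^{1/p-1}$. Moreover, there is a Banach space with $\Risk_n(B)=O(1/\sqrt n)$ in which every online algorithm has regret at least $n/4$, for every horizon $n$.
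\end{corollary}
\begin{proof}
We use two classical facts \cite[Chapter 13]{djt}. First, $B$ has nontrivial type if and only if $B^\star$ does. Second, a space without nontrivial type contains $(1+\eta)$-isomorphic copies of $\ell_1^n$ for all $n$ and $\eta>0$. Here $\Rad(g_1,\dots,g_n)=\E\|\sum_i\sigma_ig_i\|_\star$. So $r_n(B)\le T_pn^{1/p-1}$ if $B^\star$ has type $p$, and $r_n(B)=1$ if it has no nontrivial type. Theorem~\ref{thm:minimax} gives the first two claims.

James \cite{james78} constructed a nonreflexive space $X$ of type $2$. Take $B=X^\star$. Then $B$ is nonreflexive, and $B^\star=X^{\star\star}$ has type $2$ by local reflexivity. In any nonreflexive space there are sequences $(u_j)$ and $(g_i)$ in the unit balls of $B$ and $B^\star$ with $\langle g_i,u_j\rangle=\frac12$ for $i\le j$ and $\langle g_i,u_j\rangle=0$ for $i>j$ \cite{james64}. These are thresholds scaled by $\frac12$, so the adversary above forces regret $n/4$.
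\end{proof}

Two comments are in order. First, allowing outputs outside $W$ does not improve the rate. Let $G$ be a dual unit ball and let $S_W$ be the distance to $W$. As in the constraint reduction of \cite{co18}, replace each linear loss $g$ by the convex $1$-Lipschitz loss $\tilde\ell=\frac12(g+S_W)$. Then $2\tilde\ell=g$ on $W$, while a point $w\in W$ with $\|w-z\|\le S_W(z)+\eta$ has $\langle g,w\rangle\le2\tilde\ell(z)+\eta$. So a learner with arbitrary outputs $z$ has worst-case excess risk at least $r_n/12$.

Second, in the setting of Corollary~\ref{cor:type} we need not enumerate all subsets. If $B$ has type $q>1$, symmetrization shows that the average of $k$ independent copies of $x_S$ is within expected distance $2T_qk^{1/q-1}$ of $\hat w$. Since $F$ is $1$-Lipschitz, polynomially many calls to ERM suffice in every learnable Banach space.

\section{From 1D Algorithms to Parameter-Free Learners}\label{sec:free}

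Now let $W$ be any convex subset of a Banach space $B$, possibly all of $B$, and let $G$ be the unit ball of $B^\star$. We want excess risk that scales with $\|u\|$, without being told this norm. By Theorem~\ref{thm:reduction}, we only have to exhibit a gambler.

We use the magnitude--direction reduction of \cite{co18}. Its input is a one-dimensional online algorithm $\A_{\mathrm{1D}}$ that chooses $z_t\in\R$ before seeing a reward $s_t\in[-1,1]$, and guarantees
\begin{equation}\label{eq:oned}
\sum_{t=1}^m s_t(a-z_t)\le\rho(a)\qquad\text{for all }a\ge0~.
\end{equation}
In \cite{co18}, the direction is a vector chosen by an online learner on the unit ball. Corollary~\ref{cor:type} shows that no useful such learner need exist. In our game, its role is taken by a scalar stake, which Lemma~\ref{lem:cover} always supplies.

\begin{algorithm}[h]
\caption{Magnitude--Direction Gambler}\label{alg:gambler}
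\begin{algorithmic}[1]
\REQUIRE $g_1,\dots,g_m$ in the unit ball of $B^\star$, 1D algorithm $\A_{\mathrm{1D}}$
\FOR{$t=1$ {\bfseries to} $m$}
\STATE Let $y_t$ be the stake of Lemma~\ref{lem:cover} for $\Phi(\sigma)=\|\sum_i\sigma_ig_i\|_\star$
\STATE Let $z_t$ be the next output of $\A_{\mathrm{1D}}$
\STATE Stake $b_t=z_ty_t$, observe $\sigma_t$, and pass the reward $s_t=y_t\sigma_t$ to $\A_{\mathrm{1D}}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Suppose \eqref{eq:oned} holds with $m=n+1$. Then $\psi(u)=m\,r_m(B)\|u\|+\rho(\|u\|)$ is affordable. With this penalty, Algorithm~\ref{alg:bag} satisfies
\[
\E F(\hat w)-F(u)\le2\|u\|\,r_n(B)+\frac{2\rho(\|u\|)}{n+1}\qquad\text{for all }u\in W~.
\]
\end{theorem}
\begin{proof}
Flipping a coin changes $\Phi$ by at most $2$. By Lemma~\ref{lem:cover}, $|s_t|\le1$ and $\sum_ts_t\ge\Phi(\sigma)-mr_m(B)$. Applying \eqref{eq:oned} with $a=\|u\|$, we get
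\[
\wealth_m=\sum_{t=1}^mz_ts_t\ge\|u\|\big(\Phi(\sigma)-mr_m(B)\big)-\rho(\|u\|)\ge\Big\langle\sum_{t=1}^m\sigma_tg_t,\,u\Big\rangle-\psi(u)~.
\]
The supremum over $u$ gives \eqref{eq:afford}. Now use Theorem~\ref{thm:reduction} and \eqref{eq:loo}.
\end{proof}

The gambler is only a certificate, and the learner never runs it. With the 1D algorithm of Appendix~\ref{app:oned} and any $\varepsilon>0$, we obtain, for all $u\in W$ at once,
\[
\E F(\hat w)-F(u)\le2\|u\|\,r_n(B)+\frac{3\varepsilon+6\|u\|\sqrt{\ln(1+2\|u\|/\varepsilon)}}{\sqrt n}~.
\]
By Theorem~\ref{thm:minimax}, the first term is of the order of the minimax rate on a ball of known radius $\|u\|$. The second term does not depend on the space. A factor of order $\sqrt{\log}$ is necessary for bounds in expectation already on the real line \cite{ch24}.

\section{Reduction to Adapt to Smoothness}\label{sec:smooth}

Theorem~\ref{thm:master} involves only the subgradients at the leave-one-out points. For smooth losses these are small whenever the loss is small. Call a convex loss $\ell\ge0$ \emph{$H$-self-bounding} if at each $w\in W$ it has a subgradient $ag$ with $g\in G$ and $0\le a\le\sqrt{2H\ell(w)}$. This holds for nonnegative convex $H$-smooth functions on a Banach space, with $G$ the dual ball. It also holds for $\ell(h)=c(h(x),y)$ when $c(\cdot,y)$ is nonnegative, convex and $H$-smooth on $\R$, with $G$ the signed point evaluations. In the latter case $r_n$ is the usual worst-case Rademacher complexity of the class.

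\begin{theorem}\label{thm:smooth}
For $H$-self-bounding losses, bagged ERM satisfies, for all $u\in W$,
\[
\E F(\hat w)-F(u)\le8\,r_n\sqrt{HF(u)}+64\,Hr_n^2~.
\]
\end{theorem}
\begin{proof}
Let $m=n+1$, and let $a_ig_i$ be a subgradient of $\ell_i$ at $w_i$ as in the definition. Put $\hat L=\frac1m\sum_i\ell_i(w_i)$ and $\bar a^2=\frac1m\sum_ia_i^2\le2H\hat L$. If $\bar a>0$, apply Lemma~\ref{lem:rad} with $k_i=\lceil a_i^2/\bar a^2\rceil$, $c_i=a_i/(\sqrt2\,\bar a)$ and $N=2m$. This gives
\[
\Rad(a_1g_1,\dots,a_mg_m)\le\sqrt2\,\bar a\cdot2m\,r_{2m}\le4m\,r_n\sqrt{H\hat L}~,
\]
which also holds if $\bar a=0$. By Theorem~\ref{thm:master}, $\hat L\le\frac1m\sum_i\ell_i(u)+8r_n\sqrt{H\hat L}$. Let $x=\E\hat L=\E F(\hat w)$ and $\beta=8r_n\sqrt H$. Jensen's inequality gives $x\le F(u)+\beta\sqrt x$. Hence $\sqrt x\le\beta+\sqrt{F(u)}$, and substituting this back proves the claim.
\end{proof}

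Srebro, Sridharan and Tewari \cite{sst10} proved a bound of this form for ERM over scalar predictors, with additional factors $\log^{3/2}n$ and $\log^3n$ in the two terms. Their result holds with high probability and does not need convexity. For convex losses and expected risk, Theorem~\ref{thm:smooth} removes both factors and applies in every geometry. The learner needs to know neither $H$ nor $F(u)$.

\section{Reduction for High Probability and Random Order}\label{sec:prob}

Our leave-one-out bound holds for every list of losses, so it can be applied to each prefix of a sample. Let $v_t$ be the output of bagged ERM on $\ell_1,\dots,\ell_{t-1}$. We use the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{acsz}; see also \cite{dky} for the agnostic setting. Let $\Delta$ be the supremum of $\langle g,w-w'\rangle$ over $g\in G$ and $w,w'\in W$.

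\begin{theorem}\label{thm:prob}
Let $k=\lceil n/2\rceil$ and $\bar v=\frac1k\sum_{t=n-k+1}^nv_t$. For i.i.d.\ $G$-losses, with probability at least $1-\delta$,
\[
F(\bar v)-\inf_{u\in W}F(u)\le4r_n+4\Delta\sqrt{\frac{\ln(2/\delta)}{n}}~.
\]
If instead $n$ arbitrary $G$-losses arrive in uniformly random order, then playing $v_t$ in round $t$ gives expected regret at most $8nr_n$. No algorithm can guarantee less than $nr_n/6$.
\end{theorem}
\begin{proof}
Fix $u\in W$ and let $X_t=\ell_t(v_t)-\ell_t(u)\in[-\Delta,\Delta]$. Let $\mathcal G_t$ be generated by the multiset $\{\ell_1,\dots,\ell_t\}$ and the sequence $\ell_{t+1},\dots,\ell_n$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$. Since bagged ERM ignores the order of its input, $X_t$ is $\mathcal G_{t-1}$-measurable. In both models, given $\mathcal G_t$, the loss $\ell_t$ is a uniform element of the multiset. So Theorem~\ref{thm:master} gives
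\begin{equation}\label{eq:back}
\E[X_t\mid\mathcal G_t]=R_t(u)/t\le2r_t~.
\end{equation}

In the i.i.d.\ model we also have $\E[X_t\mid\ell_1,\dots,\ell_{t-1}]=F(v_t)-F(u)$. Apply the Azuma--Hoeffding inequality to the last $k$ rounds, once forward and once backward in time. With probability at least $1-\delta$,
\[
\sum_{t>n-k}\big(F(v_t)-F(u)\big)\le\sum_{t>n-k}X_t+\Delta\sqrt{2k\ln\tfrac2\delta}\le\sum_{t>n-k}2r_t+2\Delta\sqrt{2k\ln\tfrac2\delta}~.
\]
In these rounds $t>n/2$, so $r_t\le2r_n$ by Lemma~\ref{lem:rad}. Divide by $k$, use the convexity of $F$, and let $F(u)$ decrease to the infimum.

In the random-order model the total loss of $u$ does not depend on the order. By \eqref{eq:back}, the expected regret is at most $2\sum_{t\le n}r_t$. Lemma~\ref{lem:rad} with $t$ vectors and $k_i=\lfloor n/t\rfloor\ge n/(2t)$ gives $\frac12\sqrt{n/t}\cdot tr_t\le nr_n$. Thus $r_t\le2\sqrt{n/t}\,r_n$, and $\sum_{t\le n}r_t\le4nr_n$. Conversely, a random-order guarantee also holds for i.i.d.\ losses. Averaging the iterates turns regret $R$ into excess risk $R/n$, so Theorem~\ref{thm:minimax} gives $R\ge nr_n/6$.
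\end{proof}

\section{Reduction from Vector-Valued to Scalar Prediction}\label{sec:vector}

Let $\Hc$ be a class of functions from a set $\mathcal X$ to the unit ball of a Banach space $Y$. Given i.i.d.\ examples $(x,y)$ and a loss $c$, the learner must compete with $\inf_{h\in\Hc}\E\,c(h(x),y)$. It may output any predictor. We call $\Hc$ \emph{learnable} if the expected excess risk can be made to vanish uniformly over all distributions.

For finitely many outputs, learnability can be checked one coordinate at a time \cite{rst1}. For infinite-dimensional outputs, as in operator learning, a class can be learnable without uniform convergence \cite{rst2}. Vector contraction inequalities \cite{maurer,fr19} control uniform convergence, so they cannot characterize this case. We show that what matters is the scalar class of projections onto single directions,
\[
\Hc_{\mathrm{1D}}=\big\{(x,v)\mapsto\langle v,h(x)\rangle\ :\ h\in\Hc\big\},\qquad x\in\mathcal X,\ \|v\|_\star\le1~.
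\]
Let $r_n(\Hc)=\frac1n\sup_{x_i,v_i}\E\sup_{h\in\Hc}\sum_i\sigma_i\langle v_i,h(x_i)\rangle$ be its Rademacher complexity. By \cite{abch}, $r_n(\Hc)\to0$ if and only if $\Hc_{\mathrm{1D}}$ has finite fat-shattering dimension at every scale.

\begin{theorem}\label{thm:vector}
If each $c(\cdot,y)$ is convex and $L$-Lipschitz on the unit ball of $Y$, then bagged ERM over the convex hull of $\Hc$ has expected excess risk at most $2Lr_n(\Hc)$. Moreover, $r_n(\Hc)\to0$ is equivalent to each of the following:
\begin{enumerate}
\item $\Hc$ is learnable under every convex Lipschitz loss.
\item (For Hilbert $Y$.) For every $R$, $\Hc$ is learnable under $c(p,y)=\|p-y\|^2$ with $\|y\|\le R$.
\item (For Hilbert $Y$.) For every $R$, $\Hc$ is learnable under $c(p,y)=\|p-y\|$ with $\|y\|\le R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $W$ be the convex hull of $\Hc$, and let $G$ consist of the functionals $h\mapsto L\langle v,h(x)\rangle$ with $\|v\|_\star\le1$. Each map $h\mapsto c(h(x),y)$ is a $G$-loss, and this geometry has $r_n=Lr_n(\Hc)$. Theorem~\ref{thm:minimax} gives the bound, and hence $r_n(\Hc)\to0$ implies all three statements.

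Conversely, suppose that $r_m(\Hc)>\gamma>0$ for all $m$, and set $R=1/\gamma$. Given $m$, choose $(x_i,v_i)_{i\le m}$ with $\E\sup_h\sum_i\sigma_i\langle v_i,h(x_i)\rangle\ge\gamma m$. By convexity we may take $\|v_i\|_\star=1$. In case 1, use labels in $Y^\star$, the loss $c(p,y)=|1-\langle y,p\rangle|$, and $y_i=v_i$. In cases 2 and 3, use $y_i=Rv_i$. In each case $c\ge0$, and
\[
\tfrac12\big(c(p,y_i)+c(p,-y_i)\big)\ge c_0\ \ \text{for all }p\in Y,\qquad
c(p,\pm y_i)\le c_0\mp\alpha\langle v_i,p\rangle+\beta\ \ \text{for }\|p\|\le1,
\]
where $(c_0,\alpha,\beta)$ equals $(1,1,0)$, $(R^2,2R,1)$ and $(R,1,\frac1{2R})$, respectively. For the third triple we used $\sqrt s\le R+(s-R^2)/(2R)$.

Draw $\sigma$ uniformly, and let each example be $(x_i,\sigma_iy_i)$ for a uniform index $i$. After $n$ examples, the signs of at least $m-n$ indices are independent of the learner's output. By the first inequality, its expected risk is at least $c_0(1-n/m)$. By the second, the expected optimal risk in $\Hc$ is at most $c_0-\alpha\gamma+\beta$. Letting $m\to\infty$, the minimax excess risk is at least $\alpha\gamma-\beta$ for every $n$. In the three cases this equals $\gamma$, $1$ and $\gamma/2$.
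\end{proof}

Statements 2 and 3 quantify over all label radii. We do not claim that the condition is necessary for a single fixed radius.

\section{Conclusions}

Convex statistical learning reduces to betting on the signs of known gradients. As a result, convex losses have the same minimax rate as linear losses in every geometry, and one tuning-free algorithm attains it. In Banach spaces, statistical learnability is governed by Rademacher type, while online learnability is governed by martingale type. Our reductions use full access to the sampled functions. They do not determine the optimal rate when each sample reveals only one subgradient.

\appendix

\section*{Appendix}
Two auxiliary arguments remain:
\begin{enumerate}
\item Section~\ref{app:rad} proves Lemma~\ref{lem:rad}.
\item Section~\ref{app:oned} gives the 1D algorithm used after Theorem~\ref{thm:free}.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:rad}}\label{app:rad}

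The function $(c_1,\dots,c_m)\mapsto\Rad(c_1g_1,\dots,c_mg_m)$ is convex, and it is even in each coordinate. It is therefore nondecreasing in each $c_i\ge0$. Setting one coordinate to zero shows that $nr_n$ is nondecreasing. Next,
\[
\sum_{i=1}^{n+1}\sigma_ig_i=\frac1n\sum_{j=1}^{n+1}\sum_{i\ne j}\sigma_ig_i~.
\]
A supremum of linear functions is sublinear, so $(n+1)r_{n+1}\le\frac{n+1}{n}\cdot nr_n$. That is, $r_{n+1}\le r_n$.

For the last claim, form the list in which $g_i$ is repeated $k_i$ times. Its length is at most $N$, so its value of $\Rad$ is at most $Nr_N$. The sum of the signs attached to the copies of $g_i$ has the law of $\sigma_iZ_i$, where $Z_i\ge0$ has mean $\kappa(k_i)$ and all these variables are independent. By Jensen's inequality and the monotonicity above,
\[
Nr_N\ge\E_Z\,\Rad(Z_1g_1,\dots,Z_mg_m)\ge\Rad\big(\kappa(k_1)g_1,\dots,\kappa(k_m)g_m\big)\ge\Rad(c_1g_1,\dots,c_mg_m)~.
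\]

\section{A One-Dimensional Algorithm}\label{app:oned}

The following is the fixed-horizon potential method of McMahan and Orabona \cite{mo14}. We include a proof to fix the constants.

\begin{lemma}
For every $m$ and $\varepsilon>0$, some algorithm satisfies \eqref{eq:oned} with
\[
\rho(a)=\sqrt{2m}\,\Big(\varepsilon+2a\sqrt{\ln(1+2a/\varepsilon)}\Big)~.
\]
\end{lemma}
\begin{proof}
Let $\phi(x)=\varepsilon\sqrt m\,e^{x^2/(4m)}$ and $\phi_t(x)=\E\,\phi(x+\sigma_{t+1}+\dots+\sigma_m)$. With $X_t=s_1+\dots+s_t$, play
\[
z_t=\tfrac12\big(\phi_t(X_{t-1}+1)-\phi_t(X_{t-1}-1)\big)~.
\]
Each $\phi_t$ is convex, so $\phi_t(X_t)\le\phi_{t-1}(X_{t-1})+z_ts_t$ whenever $|s_t|\le1$. Summing gives $\sum_tz_ts_t\ge\phi(X_m)-\phi_0(0)$. If $\xi$ is an independent standard Gaussian, then
\[
\phi_0(0)=\varepsilon\sqrt m\;\E\exp\Big(\frac{\xi\sum_t\sigma_t}{\sqrt{2m}}\Big)\le\varepsilon\sqrt m\;\E\,e^{\xi^2/4}=\varepsilon\sqrt{2m}~.
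\]
Write $X_m=2\sqrt m\,y$. The left side of \eqref{eq:oned} is then at most $\varepsilon\sqrt{2m}+\sqrt m\,(2ay-\varepsilon e^{y^2})$. Let $y_0=\sqrt{2\ln(1+2a/\varepsilon)}$. For $y\ge y_0$ we have $e^{y^2/2}\ge2a/\varepsilon$ and $e^{y^2/2}\ge y$, so $2ay-\varepsilon e^{y^2}\le0$. For $y<y_0$, this expression is at most $2ay_0$. The claim follows.
\end{proof}

\end{document}
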